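# Exploiting Known Reward Delays Without Divergence in Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal-difference (TD) methods weight future TD errors by an eligibility curve, and the recency heuristic asks this curve to be nonincreasing. The heuristic guarantees convergence, but at a price: to credit a reward that arrives $L$ steps late, an agent must also credit all the noise in between. Can an agent that knows the possible delays avoid this price and still converge in every environment? We minimize variance over all curves for which on-policy linear TD learning always converges, on a delayed-reward task where the best recency curve has variance $L+1$. We prove that: 1) a window of $m$ possible delays costs at most $11.25m$, and between $2m$ and $2m+0.35$ in the long-delay limit, 2) any $k$ possible delays cost at most $e^{O(\sqrt k)}$, however long they are, and 3) a set of only $O(\log^3 L)$ possible delays can make the $n$-step return nearly optimal. The recency heuristic can therefore be arbitrarily wasteful, yet polylogarithmically many candidate delays can make it almost unavoidable.

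## 1 Introduction

An agent that receives a reward must decide which earlier stimuli deserve credit. The usual answer in reinforcement learning is the *recency heuristic* (Sutton, 1984), under which older stimuli never receive more credit than newer ones. TD($\lambda$) (Sutton, 1988) and $n$-step methods both follow it. When rewards are known to arrive late, it seems better to concentrate credit near the expected time of arrival, as in the inverted-U curves of Klopf (1972).

Daley et al. (2024a) showed that this idea is dangerous. Delaying the TD(0) update by one step can cause divergence in a two-state, tabular, on-policy problem. Their contraction test permits mild violations of recency, but this allowance vanishes as the discount factor approaches 1. They found no clear benefit to such violations, and suggested that non-recent credit assignment may need a different reinforcement signal.

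Other work addresses either convergence or delay. The analyses of general multistep returns by Duan & Wainwright (2022) and Daley et al. (2024b) cover convex combinations of $n$-step returns, all of which obey the heuristic. Zheng et al. (2022) observed that ignoring intermediate rewards reduces variance in a delayed-reward problem, and learned such weightings empirically. Ralambomihanta et al. (2025) built traces that peak at a chosen delay. Neither of the last two papers guarantees convergence of a value function learned with these weights.

We ask a question that lies between these lines of work: *how much is knowledge of the delay worth to a TD method that must converge even when that knowledge is wrong?*

The answer depends on how many delays are possible. For one known delay, we give a curve with twelve nonzero weights that is always convergent and whose variance does not grow with the delay. It uses ordinary TD errors and improves on every recency curve by an unbounded factor. For any $o(\log^2 L)$ candidate delays of length at most $L$, variance $L^{o(1)}$ is still achievable. With $O(\log^3 L)$ candidates, the advantage can disappear: convergence alone then forces the agent to credit almost every lag, although it knows that nearly all of them carry only noise. We do not determine the exact exponent between 2 and 3.

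## 2 Background

Consider a finite, irreducible Markov reward process (MRP) with transition matrix $P$, stationary distribution $\mu$, and discount factor $\gamma\in(0,1)$. The agent estimates values as $V_t=x_t^\top\theta$, where the feature vectors are the rows of a matrix $X$ with full column rank. The TD error is $\delta_t=R_t+\gamma V_{t+1}-V_t$.

**Eligibility Curves.** A *curve* is a nonzero real sequence $h=(h_i)_{i\ge0}$ with $\|h\|^2=\sum_i h_i^2<\infty$. Following Daley et al. (2024a), it defines the update

$$
\theta\gets\theta+\alpha(\hat G_t-V_t)x_t,\qquad \hat G_t=V_t+\sum_{i\ge0}h_i\gamma^i\delta_{t+i}. \tag{1}
$$

We call $h$ *recent* if $h_i\ge h_{i+1}\ge0$ for all $i$, which is their weak recency heuristic. The $n$-step return has the curve $\mathbf 1_{[0,n)}$. In stationarity, the expected update has the form $\theta\gets\theta+\alpha(\mathbf b-\mathbf A\theta)$, where

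$$
\mathbf A=X^\top\mathrm{diag}(\mu)\,f(\gamma P)\,X,\qquad f(z)=(1-z)\sum_{i\ge0}h_iz^i .
$$

**Definition 1 (Safety).** A curve is *safe* if all eigenvalues of $\mathbf A$ have positive real part for every MRP, feature matrix, and discount factor.

Equivalently, the expected update always converges to a unique fixed point for small enough $\alpha$. With tabular features, this point is the true value function.

**Testing and Constructing Safe Curves.** The functions $s_n(\omega)=\sin((n+\tfrac12)\omega)$, $n\ge0$, form an orthonormal basis for the inner product $\langle u,v\rangle=\frac2\pi\int_0^\pi uv\,d\omega$. We identify a sequence $h$ with its sine series $u_h=\sum_n h_ns_n$. The following two lemmas are tools for which we claim no novelty. The first is the positive-real test of adaptive filtering (Ljung, 1977), applied to the stability argument of Tsitsiklis & Van Roy (1997).

**Lemma 1.** *A curve is safe if and only if $u_h\ge0$ almost everywhere on $(0,\pi)$. In that case $h_0>0$, and for every value vector $v$,*

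$$
\langle v,f(\gamma P)v\rangle_\mu\ge\tfrac{1-\gamma}{1+\gamma}\,h_0\|v\|_\mu^2 .
$$

**Lemma 2.** *Let $E:\mathbb R\to\mathbb R$ be bounded and measurable with compact support, and let $\rho(s)=\int E(t)E(t+s)\,dt$. Then the sequence $h^E_n=2(\rho(n)-\rho(n+1))$ has a nonnegative sine series.*

*Proofs.* See Appendix A.1.

Two series will recur:

$$
u_{\mathbf 1_{[\tau,\tau+m)}}(\omega)=\frac{\sin(m\omega/2)}{\sin(\omega/2)}\,\sin\big((\tau+\tfrac m2)\omega\big),
\qquad
u_p\equiv1\ \text{ for }\ p_n=\frac4{\pi(2n+1)} . \tag{2}
$$

Taking $\tau=0$ shows that $n$-step returns are safe. Recent curves are nonnegative combinations of these, so they are safe too.

## 3 Formalizing Knowledge of the Delay

We use a continuing, partially observable task, similar to the umbrella problem analyzed by Zheng et al. (2022). Let all $x_t$ and $\xi_t$ be independent, uniformly random signs. The agent's only feature is the current stimulus $x_t$, and the reward is

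$$
R_t=\sigma x_{t-d}+\xi_t,\qquad 0<|\sigma|\le1 .
$$

The agent knows that the delay $d$ belongs to a finite set $D$ of positive integers. Write $k=|D|$, $L=\max D$, and $D_0=D\cup\{0\}$. The task is a finite MRP with state $(x_t,\dots,x_{t-L},\xi_t)$. The best weight is $\theta^*=\gamma^d\sigma$, the discounted effect of the stimulus.

Rescaling a curve only rescales the step size, so we set $h_0=1$. Let $\hat\theta_T$ be the batch solution of (1), which solves $\sum_{t=1}^T(\hat G_t-V_t)x_t=0$.

**Proposition 1.** *Almost surely, $\hat\theta_T\to h_d\theta^*$. If $h_d=1$, then $\sqrt T(\hat\theta_T-\theta^*)$ is asymptotically normal with mean zero and variance between*

$$
\sum_i h_i^2\gamma^{2i}\quad\text{and}\quad(1+18\sigma^2)\sum_i h_i^2\gamma^{2i}.
$$

*Proof.* See Appendix A.2.

A curve thus learns the correct weight for every candidate delay exactly when $h=1$ on $D_0$. Its worst variance over $\gamma$ is $\|h\|^2$, exactly in the weak-signal limit and up to a constant factor otherwise.

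**Definition 2 (Safe Variance).**

$$
\mathcal V(D)=\min\{\|h\|^2:\ h\text{ is safe and }h=1\text{ on }D_0\}.
$$

By Lemma 1, the feasible set is closed and convex. It contains the $(L+1)$-step return, so the minimum is attained. Upper bounds on $\mathcal V$ apply at every discount factor, while lower bounds describe horizons that are long compared with the delays.

There are two natural benchmarks:

$$
k+1\ \le\ \mathcal V(D)\ \le\ L+1 .
$$

The left side is the optimum without safety, attained by $\mathbf 1_{D_0}$. This curve is already unsafe for a single delay $\tau\ge2$, since $s_0+s_\tau$ is negative at $3\pi/(2\tau+1)$. The right side is the optimum among recent curves, because $h_0=h_L=1$ forces every weight between them to equal 1. Accepting bias does not improve their signal-to-noise ratio, as every recent curve has $h_L^2/\|h\|^2\le1/(L+1)$.

## 4 What Happens When the Delay Is Known?

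Suppose the delay is $\tau\ge9$. Consider the curve whose only nonzero weights are

$$
\begin{aligned}
(h_0,\dots,h_3)&=\big(1,\ 2,\ \tfrac32,\ \tfrac12\big),\\
(h_{\tau-5},\dots,h_{\tau+2})&=\big(-\tfrac14,\ -\tfrac34,\ -1,\ -\tfrac12,\ \tfrac12,\ 1,\ \tfrac34,\ \tfrac14\big).
\end{aligned} \tag{3}
$$

It has $h_0=h_\tau=1$ and $\|h\|^2=11.25$. It is safe because, with $z=e^{i\omega}$,

$$
u_h(\omega)=\tfrac14\sin(\omega/2)\,\big|(1+2z+2z^2+z^3)(1+z^{\tau-1})\big|^2\ge0 .
$$

This curve violates recency badly. The contraction bound of Daley et al. (2024a), $\sum_n|h_{n-1}-h_n|\gamma^n$, tends to 7 as $\gamma\to1$. Nevertheless, its stability does not degrade with the delay. We have $\|f(\gamma P)\|_\mu\le8$, and Lemma 1 gives at least half of TD(0)'s worst-case constant $1-\gamma$.

The construction extends to a window of delays, where we can also identify the best leading constant.

**Proposition 2.** *Let $D=\{\tau,\dots,\tau+m-1\}$. Then $\mathcal V(D)\le11.25m$ for all $\tau,m\ge1$. For each fixed $m$,*

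$$
2m\ \le\ \liminf_{\tau\to\infty}\mathcal V(D)\ \le\ \limsup_{\tau\to\infty}\mathcal V(D)\ \le\ 2m+1-\frac{64}{\pi^4}\ <\ 2m+0.35 .
$$

*Proof.* See Appendix A.3.

The unconstrained optimum is $m+1$, and the recent optimum is $\tau+m$. For a wide, distant window, guaranteed convergence therefore costs a factor of two, while recency costs a factor of about $\tau/m$. The factor of two arises because the sine series of a distant window oscillates, and a safe curve can align only with its positive half.

## 5 A Bounded Number of Delays Costs Bounded Variance

General delay sets are harder. Copies of (3) can overlap, and the early weights that stabilize a long delay can spoil the requirement $h_d=1$ at a short one. Candidates may also cluster at many scales at once. The next proposition shows that these interactions can always be resolved at a cost that depends only on the number of candidates.

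**Proposition 3.** *For every set $D$ of $k$ delays, some safe curve with finite support equals 1 on $D_0$ and has*

$$
\|h\|^2\le\exp\!\big(26\sqrt k+O(\log^2(k+1))\big).
$$

*The implied constant is absolute.*

*Proof.* See Appendix A.4.

The proof applies Lemma 2 to a function that equals 1 near each candidate and fades to zero over $J$ logarithmic time scales. The resulting curve has variance $\mathrm{poly}(k)\,e^J$. The main estimate is that its weights at the candidates equal $1+O(k/J^2)$, however the candidates are arranged. We then remove this error with corrections at finer scales.

In particular, $k=o(\log^2L)$ implies $\mathcal V(D)=L^{o(1)}$. Every recent curve is then suboptimal by a factor of at least $L^{1-o(1)}$.

## 6 Is the Recency Heuristic Ever Necessary?

Proposition 2 suggests that the cost of $k$ delays should be linear in $k$, or at least polynomial. This is false. A very sparse set of candidates can be almost as costly as knowing only the maximum delay.

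**Proposition 4.** *There is an absolute constant $C$ such that, for every $L\ge2$ and $\varepsilon\in(0,1)$, some delay set with $\max D=L$ satisfies*

$$
|D|\le C\varepsilon^{-2}\log^3(L/\varepsilon)\qquad\text{and}\qquad\mathcal V(D)\ge(1-\varepsilon)(L+1).
$$

*The optimal safe curve for this set satisfies $\|h^*-\mathbf 1_{[0,L]}\|^2\le\varepsilon(L+1)$.*

*Proof.* See Appendix A.5.

The set is random. Half of its samples are uniform, and half are spread evenly over logarithmic time scales. The sampling step follows the idea of Bourgain (1984), who constructed small sine sums by randomly thinning a harmonic series.

Without safety, this task has polylogarithmic variance. With safety, the best curve is close to the $(L+1)$-step return. Nothing in Definition 2 asks for monotonicity or positivity, so here the shape of a recent curve emerges from convergence and efficiency alone.

Together, Propositions 3 and 4 give absolute constants $c,C>0$ such that

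$$
\exp(ck^{1/3})\ \le\ \sup_{|D|\le k}\mathcal V(D)\ \le\ \exp(Ck^{1/2}).
$$

The fewest candidates that can make recency optimal within a factor of two is therefore $\Omega(\log^2L)$ and $O(\log^3L)$.

## 7 Inverted-U Curves and Other Extensions

An agent may already have a preferred curve, such as Klopf's inverted U or a delayed $\lambda$-return. Both are *unimodal*: nondecreasing and then nonincreasing. Every such curve can be made safe by adding a recent curve of comparable size, with no negative TD-error weights.

**Proposition 5.** *For every nonnegative unimodal curve $b$, there is a recent curve $g$ with $\|g\|\le2\|b\|$ such that $b+g$ is safe. The same $g$ works for every delayed copy of $b$.*

*Proof.* See Appendix A.6.

For a unit pulse, $g$ is the hyperbolic curve $p$ in (2). Thus the divergent update of Daley et al. (2024a) is repaired, for every delay $\tau$, by

$$
h_i=\mathbf 1_{\{i=\tau\}}+\frac4{\pi(2i+1)},\qquad u_h=s_\tau+1\ge0 .
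$$

Proposition 4 also does not depend on exact unbiasedness. If a safe curve has $h_0=1$ and $|h_d-1|\le\eta\le1-\varepsilon$ on the same set $D$, its proof gives $\|h\|^2\ge(1-\eta-\varepsilon)^2(L+1)$.

## 8 Conclusion

Ordinary TD errors can support strongly non-recent credit assignment with guaranteed convergence. When the delay lies in a known window or a small set, this removes the dependence of the variance on the length of the delay. When polylogarithmically many candidates are spread over all time scales, convergence can force the curve back to an $n$-step return.

Our convergence results concern expected updates for on-policy linear prediction. Our variance results are asymptotic and specific to the task of Section 3, with its features held fixed. The main question we leave open is the exact exponent between $\log^2L$ and $\log^3L$.

## References

- P. Billingsley. *Convergence of Probability Measures*. Wiley, 1968.
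- J. Bourgain. Sur les sommes de sinus. *Publications Mathématiques d'Orsay*, 1984.
- B. Daley, M. C. Machado, and M. White. Demystifying the recency heuristic in temporal-difference learning. *Reinforcement Learning Journal*, 2024a.
- B. Daley, M. White, and M. C. Machado. Averaging $n$-step returns reduces variance in reinforcement learning. *ICML*, 2024b.
- Y. Duan and M. J. Wainwright. Policy evaluation from a single path: Multi-step methods, mixing and mis-specification. arXiv:2211.03899, 2022.
- A. H. Klopf. Brain function and adaptive systems: A heterostatic theory. Technical report, Air Force Cambridge Research Laboratories, 1972.
- L. Ljung. On positive real transfer functions and the convergence of some recursive schemes. *IEEE Transactions on Automatic Control*, 1977.
- T. R. Ralambomihanta, I. Anokhin, R. Pogodin, S. Ebrahimi Kahou, J. Cornford, and B. A. Richards. Learning from the past with cascading eligibility traces. arXiv:2506.14598, 2025.
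- R. S. Sutton. *Temporal Credit Assignment in Reinforcement Learning*. PhD thesis, University of Massachusetts Amherst, 1984.
- R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 1988.
- J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.
- Z. Zheng, R. Vuorio, R. Lewis, and S. Singh. Adaptive pairwise weights for temporal credit assignment. *AAAI*, 2022.

## A Proofs

### A.1 Proofs of Lemmas 1 and 2

*Lemma 1.* The function $f$ has square-summable coefficients, so it is the Poisson integral of its boundary values. Their real part is even in $\omega$. Since $1-e^{i\omega}=-2i\sin(\omega/2)e^{i\omega/2}$,

$$
\operatorname{Re}f(e^{i\omega})=2\sin(\omega/2)\,u_h(\omega)\quad\text{a.e. on }(0,\pi).
$$

Suppose $u_h\ge0$. Then $h_0=\langle u_h,s_0\rangle>0$. The Poisson kernel at radius $\gamma$ is at least $\frac{1-\gamma}{1+\gamma}$, so $\operatorname{Re}f(\gamma e^{i\omega})\ge\frac{1-\gamma}{1+\gamma}h_0$.

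The sequence $\langle v,P^nv\rangle_\mu=\mathbb E[v(S_0)v(S_n)]$ is the autocorrelation of a stationary process. By Herglotz's theorem, it equals $\int e^{in\omega}d\nu$ for a nonnegative measure $\nu$ of mass $\|v\|_\mu^2$. Hence $\langle v,f(\gamma P)v\rangle_\mu=\int\operatorname{Re}f(\gamma e^{i\omega})\,d\nu$, which proves the inequality. Taking $v=X\theta$ gives $\theta^\top\mathbf A\theta>0$ for $\theta\ne0$, so $h$ is safe.

Conversely, suppose $u_h<0$ on a set of positive measure. Then $\operatorname{Re}f<0$ somewhere in the open disc, and by continuity at some point $\gamma e^{2\pi ij/N}$. For the deterministic $N$-cycle with tabular features, $\mathbf A=f(\gamma P)/N$ has the eigenvalue $f(\gamma e^{2\pi ij/N})/N$. Thus $h$ is not safe. ∎

*Lemma 2.* Summing by parts with $s_n-s_{n-1}=2\sin(\omega/2)\cos n\omega$ gives

$$
u_{h^E}(\omega)=2\sin(\omega/2)\sum_{n\in\mathbb Z}\rho(n)e^{in\omega}
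=2\sin(\omega/2)\int_0^1\Big|\sum_{n\in\mathbb Z}E(t+n)e^{in\omega}\Big|^2dt\ \ge0 .\qquad∎
$$

### A.2 Proof of Proposition 1

Let $g_i=h_i\gamma^i$, with $g_i=0$ for $i<0$. The variable $U_t(\theta)=(\hat G_t-V_t)x_t$ is affine in $\theta$ and has mean $g_d\sigma-\theta$. Applying the ergodic theorem to its two coefficients gives $\hat\theta_T\to g_d\sigma=h_d\theta^*$.

Now let $h_d=1$. Then

$$
U_t(\theta^*)=\sum_i g_i\,x_t\xi_{t+i}+\sigma\sum_{j\in\mathbb Z}q_j\,x_tx_{t+j},
\qquad q_j=g_{j+d}+\gamma^{d+1}g_{j-1}-\gamma^dg_j,
$$

where $q_0=0$ and $\|q\|\le3\|g\|$.

A centered, stationary function of an i.i.d. sequence obeys the central limit theorem if its $L^2$ approximation errors by finite windows are summable (Billingsley, 1968, Theorem 21.1). Here those errors decay geometrically. Distinct products of independent signs are orthonormal, so the limiting variance of $T^{-1/2}\sum_tU_t(\theta^*)$ is

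$$
\|g\|^2+\sigma^2\sum_{j\ge1}(q_j+q_{-j})^2 .
$$

The last sum is at most $2\|q\|^2\le18\|g\|^2$. The average slope of $U_t$ tends to $-1$, so $\sqrt T(\hat\theta_T-\theta^*)$ has the same limiting distribution. ∎

### A.3 Proof of Proposition 2

**Uniform bound.** If $\tau<9m$, the $(L+1)$-step return has $\|h\|^2=\tau+m<10m$.

Otherwise, let $F$ take the values $1,2,2,1$ on four consecutive intervals of length $m$, and vanish elsewhere. Its autocorrelation $\rho_F$ is even and piecewise linear, with values $10m,8m,4m,m,0$ at $0,m,2m,3m,4m$. Put $s=\tau-m$ and $E(t)=F(t)+F(t-s)$, so that

$$
\rho(t)=2\rho_F(t)+\rho_F(t-s)+\rho_F(t+s).
$$

The curve $h^E/8$ is safe by Lemmas 1 and 2. It consists of the weights in (3), each repeated $m$ times. The first group occupies $[0,4m)$ and the second $[\tau-5m,\tau+3m)$, so they are disjoint. The curve equals 1 on $D_0$ and has squared norm $11.25m$.

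**Lower limit.** Fix $m$ and let $\tau\to\infty$. By (2), $w:=u_{\mathbf 1_D}=a(\omega)\sin\nu\omega$, where $a(\omega)=\sin(m\omega/2)/\sin(\omega/2)$ and $\nu=\tau+m/2$.

We use Fejér's lemma: if $\varphi$ is integrable and $\chi$ is bounded and periodic, then $\int\varphi(\omega)\chi(\nu\omega)\,d\omega$ tends to $\int\varphi$ times the mean of $\chi$. It gives $\langle w,|w|\rangle\to0$. Since $\|w\|^2=m$, the positive part satisfies $\|w_+\|^2\to m/2$. Every feasible $h$ has

$$
m=\langle u_h,w\rangle\le\langle u_h,w_+\rangle\le\|h\|\,\|w_+\|,
$$

so $\liminf\mathcal V(D)\ge2m$.

**Upper limit.** Fix $\eta\in(0,0.1)$ and let $c_n=\langle|w|+\eta,s_n\rangle$. For $n\in D$, we have $s_n(\omega)=\sin(\nu\omega+\kappa\omega)$, where $\kappa$ takes one of $m$ fixed values. Both $|\sin y|\sin y$ and $|\sin y|\cos y$ have mean zero, so $\sum_{n\in D}|c_n|\to0$. Also,

$$
c_0\to\frac4{\pi^2}\int_0^\pi|\sin(m\omega/2)|\,d\omega+\frac{4\eta}\pi=\frac8{\pi^2}+\frac{4\eta}\pi<1 .
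$$

Define $h$ by

$$
u_h=w+|w|+\eta-\sum_{n\in D}c_ns_n+(1-c_0)s_0 .
$$

Then $h=1$ on $D_0$, and $u_h\ge0$ for large $\tau$. Comparing coefficients gives

$$
\|h\|^2=\|2w_++\eta\|^2+1-c_0^2+o(1).
$$

Since $\|2w_+\|^2\to2m$, letting $\tau\to\infty$ and then $\eta\to0$ completes the proof. ∎

### A.4 Proof of Proposition 3

Let $q=k+1$, and let $r(t)$ be the distance from $t\in\mathbb R$ to $D_0$.

Suppose $E$ is Lipschitz with compact support on $[0,\infty)$, and extend it by zero to $t<0$. For $s\ge0$, define

$$
H_E(s)=-2\int_0^\infty E(t)E'(t+s)\,dt=2E(0)E(s)+2\int_0^\infty E'(t)E(t+s)\,dt. \tag{4}
$$

Then $H_E=-2\rho'$, so $h_n^E=\int_n^{n+1}H_E$. Also, $H_E(0)=E(0)^2$.

For $a,J\ge1$ and $b=ae^J$, consider the logarithmic cutoff familiar from potential theory,

$$
\psi(t)=\min\{1,\ J^{-1}\log_+(b/r(t))\}.
$$

It equals 1 where $r\le a$, and $\{\psi>0\}$ is a union of $q$ intervals of length $2b$. Its total variation is at most $2q$, and $|\psi'|\le\min\{1/(Jr),1/a\}$ almost everywhere.

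**Lemma 3.** *Let $F=\chi\psi$ on $[0,\infty)$, where $\chi$ is constant on each component of $\{\psi>0\}$, zero elsewhere, and $|\chi|\le\epsilon$. If $s\ge0$ and $\psi(s)=1$, then*

$$
|H_F(s)-F(0)F(s)|\le20\epsilon^2q/J^2 .
$$

*Proof.* We first show that any two $q$-point sets $U,W\subset\mathbb R$, with distance functions $r_U,r_W$, satisfy

$$
\int_{\mathbb R}\log_+\!\frac{r_U(t)}{r_W(t)}\,\frac{dt}{r_U(t)}\le\frac{\pi^2q}2. \tag{5}
$$

Bound the logarithm by $\sum_{\beta\in W}\log_+(r_U(t)/|t-\beta|)$. The term for $\beta$ vanishes unless $t$ and $\beta$ lie in the same component of $\mathbb R\setminus U$. In that case, $r_U(t)=|t-\alpha|$ for one of the at most two endpoints $\alpha$ of this component. For each endpoint, substituting $v=(\beta-\alpha)/(t-\alpha)$ gives

$$
\int_{\mathbb R}\log_+\!\frac{|t-\alpha|}{|t-\beta|}\,\frac{dt}{|t-\alpha|}
=\int_0^2\log\frac1{|1-v|}\,\frac{dv}v=\frac{\pi^2}6+\frac{\pi^2}{12}=\frac{\pi^2}4 .
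$$

Summing over endpoints and over $\beta$ proves (5).

Now write $x(t)=\psi(t)$, $y(t)=\psi(t+s)$, and $c(t)=\chi(t)\chi(t+s)$, so that $H_F(s)=-2\int_0^\infty c\,xy'\,dt$. Let $\Phi(x,y)=\int_0^y\min(x,v)\,dv$. Its partial derivatives are $(y-x)_+$ and $\min(x,y)$, which gives

$$
xy'=\frac d{dt}\Phi(x,y)+(x-y)_+\,y'-(y-x)_+\,x' .
$$

The function $c$ has finitely many jumps. At each one, $x=0$ or $y=0$, and hence $\Phi=0$. The first term therefore contributes exactly $2c(0)\Phi(1,1)=F(0)F(s)$ to $H_F(s)$.

Next, $(y-x)_+\le J^{-1}\log_+(r(t)/r(t+s))$ and $|x'|\le1/(Jr(t))$. Applying (5) with $U=D_0$ and $W=D_0-s$ gives $\int(y-x)_+|x'|\le\pi^2q/(2J^2)$. Exchanging the two sets gives the same bound for $\int(x-y)_+|y'|$. The total error is at most $2\pi^2\epsilon^2q/J^2\le20\epsilon^2q/J^2$. ∎

**Step 1: Approximate interpolation.** Let $\ell$ be the least integer with $4^\ell\ge8q$. Set

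$$
\Gamma=96q^24^\ell,\qquad\epsilon_j=4^{-j},\qquad J_j=1+13\cdot2^{-j}\sqrt q .
$$

Define radii backward by $a_{\ell-1}=\Gamma$, $b_j=a_je^{J_j}$, and $a_{j-1}=\Gamma b_j$. For $0\le j<\ell$, let $\psi_j$ be the cutoff with parameters $a_j,J_j$. These choices ensure

$$
20\epsilon_j^2q/J_j^2\le\epsilon_{j+1}/2. \tag{6}
$$

We construct $E_j=\sum_{i\le j}\chi_i\psi_i$ on $[0,\infty)$, with each $\chi_i$ as in Lemma 3 and $|\chi_i|\le\epsilon_i$, such that

$$
E_j=1\ \text{ on }[0,1],\qquad|H_{E_j}-1|\le\epsilon_{j+1}\ \text{ on }D_0+[0,1]. \tag{7}
$$

Any such $E_j$ has Lipschitz constant at most $2/a_j$ and satisfies $\int_0^\infty|E_j'|\le3q$. By the second form of (4), $H_{E_j}$ then has Lipschitz constant at most $16q/a_j$.

For $j=0$, take $E_0=\psi_0$. Lemma 3 and (6) give (7).

For $j\ge1$, write $E=E_{j-1}$. On each component of $\{\psi_j>0\}$, let $\alpha$ be its smallest point of $D_0$, and set $\chi_j=(1-H_E(\alpha))/2$. Then $|\chi_j|\le\epsilon_j$. On the component containing $[0,1]$, we have $\chi_j=0$ because $H_E(0)=1$.

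Put $F=\chi_j\psi_j$. For $s\in D_0+[0,1]$, expanding (4) and integrating one cross term by parts gives

$$
\begin{aligned}
H_{E+F}(s)-1={}&\big(H_E(s)+2F(s)-1\big)+H_F(s)\\
&+2\int_0^\infty\big(E'(t)F(t+s)-F(t)E'(t+s)\big)\,dt .
\end{aligned}
$$

We bound the three terms.

- The first equals $H_E(s)-H_E(\alpha)$ with $|s-\alpha|\le2qb_j$, so its magnitude is at most $32q^2/\Gamma$.
- The second has magnitude at most $\epsilon_{j+1}/2$, by Lemma 3, (6), and $F(0)=0$.
- The third has magnitude at most $4(2/a_{j-1})\|F\|_1\le16q/\Gamma$.

Since $48q^2/\Gamma=\epsilon_\ell/2\le\epsilon_{j+1}/2$, the function $E_j=E+F$ satisfies (7).

**Step 2: Exact interpolation.** Let $E=E_{\ell-1}$ and $\delta=\epsilon_\ell\le1/(8q)$. By (7), $|h_n^E-1|\le\delta$ on $D_0$. For $z\in[-\delta,\delta]^{D_0}$, put $Q=\sum_{n\in D_0}z_n\mathbf 1_{[n,n+1)}$.

Write $\nabla F(t)=F(t)-F(t-1)$, so that $h_n^F=2\int\nabla F(t)F(t+n)\,dt$. Because $\nabla E=1$ on $[0,1)$, every $n\in D_0$ has $h_n^{E+Q}=1+2z_n+\zeta_n(z)$, where

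$$
\begin{aligned}
\zeta_n(z)={}&(h_n^E-1)+2\int_1^\infty\nabla E(t)Q(t+n)\,dt\\
&-2\int_0^\infty Q(t)\nabla E(t+n+1)\,dt+2\int\nabla Q(t)Q(t+n)\,dt .
\end{aligned}
$$

We have $|\nabla E|\le2/\Gamma$ on $[1,\infty)$ and $\|Q\|_1\le q\delta$. Hence

$$
|\zeta_n(z)|\le\delta+8q\delta/\Gamma+4q\delta^2\le2\delta .
$$

The continuous map $z\mapsto-\zeta(z)/2$ therefore sends the cube $[-\delta,\delta]^{D_0}$ into itself. By Brouwer's theorem, it has a fixed point. At that point, $h=h^{E+Q}$ equals 1 on $D_0$. This curve has finite support, and it is safe by Lemmas 1 and 2.

**Step 3: Variance.** The function $\tilde E=E+Q$ is bounded by 2 and supported within distance $b_0$ of $D_0$. For each $t$, at most $3qb_0$ of the values $\tilde E(t+n)$, $n\in\mathbb Z$, are nonzero. Moreover, $\|\nabla\tilde E\|_1$ is at most the total variation of $\tilde E$, which is at most $1+3q+2q\delta\le4q$. Minkowski's inequality gives

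$$
\|h\|\le2\cdot4q\cdot2\sqrt{3qb_0},\qquad\text{so}\qquad\|h\|^2\le768\,q^3b_0 .
$$

Finally, $\log b_0=\ell\log\Gamma+\sum_{j<\ell}J_j\le26\sqrt q+O(\log^2q)$. ∎

### A.5 Proof of Proposition 4

Let $N=L+1$, and let $p$ be the hyperbolic curve in (2). Put $\Lambda=\sum_{n<N}p_n$, so that $1\le\Lambda=O(\log N)$. Set $K=4\Lambda/\varepsilon$ and $M=\lceil32K^2\log(56KN)\rceil$.

Independently draw $a_1,\dots,a_M$ uniformly from $\{0,\dots,L\}$, and $b_1,\dots,b_M$ from the same set with probabilities $p_n/\Lambda$. Define

$$
\tilde y=\frac1M\sum_{j=1}^M\big(K\mathbf 1_{\{a_j\}}-\Lambda\mathbf 1_{\{b_j\}}\big),
\qquad
y_n=\mathbb E\tilde y_n=\Big(\frac KN-p_n\Big)\mathbf 1_{\{n<N\}} .
$$

For each $\omega$, the value $u_{\tilde y}(\omega)$ is an average of $M$ independent variables in $[-2K,2K]$. Hoeffding's inequality gives

$$
\Pr\big(|u_{\tilde y}(\omega)-u_y(\omega)|>\tfrac12\big)\le2e^{-M/(32K^2)}\le\frac1{28KN}.
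$$

The difference $u_{\tilde y}-u_y$ has Lipschitz constant at most $4KN$. Choose a grid of at most $14KN$ points such that every point of $[0,\pi]$ is within $1/(8KN)$ of the grid. By a union bound, with probability at least $1/2$ we have $|u_{\tilde y}-u_y|\le1$ on all of $[0,\pi]$.

Fix such a sample, and let $D$ consist of $L$ and all nonzero sampled points. Then

$$
|D|\le2M+1=O\big(\varepsilon^{-2}\log^3(L/\varepsilon)\big).
$$

Since $u_p\equiv1$, we have $u_{\tilde y}\le u_{y+p}$. The sequence $y+p$ equals $K/N$ for $n<N$ and $p_n$ afterward. As $\sum_{n\ge N}p_n^2\le1/N$, its squared norm is at most $(K^2+1)/N$. Every safe curve has $u_h\ge0$, and therefore

$$
\sum_nh_n\tilde y_n=\langle u_h,u_{\tilde y}\rangle\le\langle u_h,u_{y+p}\rangle\le\|h\|\sqrt{(K^2+1)/N}. \tag{8}
$$

If $h=1$ on $D_0$, the left side equals $K-\Lambda$. Thus

$$
\|h\|^2\ge N\,\frac{(1-\varepsilon/4)^2}{1+\varepsilon^2/16}\ge(1-\varepsilon)N .
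$$

If we assume only $|h_n-1|\le\eta\le1-\varepsilon$ on $D_0$, the left side of (8) is at least $(1-\eta)K-2\Lambda=(1-\eta-\varepsilon/2)K$. This yields the bound stated in Section 7.

Finally, $h^*$ is the minimum-norm point of a convex set that contains $\bar h=\mathbf 1_{[0,L]}$. Hence $\sum_nh_n^*(\bar h_n-h_n^*)\ge0$, and

$$
\|\bar h-h^*\|^2\le\|\bar h\|^2-\|h^*\|^2\le\varepsilon N .\qquad∎
$$

### A.6 Proof of Proposition 5

Let $b^*$ be the nonincreasing rearrangement of $b$, which is unchanged by delaying $b$. Define the recent curve

$$
g_n=\frac8\pi\sum_{j\ge1}\frac{b^*_{\lfloor n/j\rfloor}}{4j^2-1}.
$$

Repeating every entry of a sequence $j$ times multiplies its norm by $\sqrt j$. Since $4j^2-1\ge\frac{15}4j^2$ for $j\ge2$,

$$
\frac{\|g\|}{\|b\|}\le\frac8\pi\Big(\frac13+\frac4{15}\sum_{j\ge2}j^{-3/2}\Big)<2 .
$$

First suppose that $b$ is the indicator of an interval of length $m$. Then $g=\frac8\pi\sum_j\mathbf 1_{[0,jm)}/(4j^2-1)$. Combining (2) with the Fourier series $|\sin x|=\frac8\pi\sum_{j\ge1}\sin^2(jx)/(4j^2-1)$ gives

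$$
u_g(\omega)=\frac{|\sin(m\omega/2)|}{\sin(\omega/2)}\ge|u_b(\omega)| .
$$

Hence $u_{b+g}\ge0$.

For general $b$, each nonempty level set $\{n:b_n>y\}$ with $y>0$ is a finite interval. Both $b$ and $g$ are the integrals over $y$ of their counterparts for these intervals. Restricting the integrals to $y\ge\eta>0$ gives a finite nonnegative combination of sequences with nonnegative sine series. As $\eta\to0$, this combination converges to $b+g$ in $\ell^2$ by dominated convergence. Thus $u_{b+g}\ge0$, and $b+g$ is safe by Lemma 1. ∎
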